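# A short convergence analysis of a hybrid algorithm for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of global and superlinear convergence for Zheng's hybrid Newton–projection algorithm for a continuous equation $F(x)=0$ on a closed convex set $C$. The Newton matrices are assumed bounded and positive semidefinite, and $\langle F(y),y-s\rangle\ge 0$ is assumed for all $y\in C$ and all solutions $s$. For a sequence converging to a solution, we obtain order $3/2$ under Zheng's error bound and linearization conditions, and also under weaker ones. Global convergence is proved when the above inequality also holds at the trial points of the algorithm. The original proof uses this assumption without stating it, and we show that the global statement is false without it.

**MSC:** 90C30; 65H10

**Keywords:** nonlinear equations; projection method; global convergence; superlinear convergence; error bound

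## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C\subset\mathbb R^n$, we study the system

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Its solution set $S$ is closed. Our standing assumptions are that $S\ne\emptyset$ and

$$\langle F(y),y-s\rangle\ge 0\quad\text{for all } y\in C,\ s\in S. \tag{1.2}$$

For monotone equations, Solodov and Svaiter [1] followed a regularized Newton step by a line search and a projection onto a separating hyperplane. They proved global convergence, and a superlinear rate at nonsingular solutions. Zhou and Toh [2] replaced nonsingularity by a local error bound, and Wang and Wang [3] treated convex constraints. Zheng [4] generalized the algorithm of [3] and replaced monotonicity by (1.2). Later local analyses, such as [5, 6], concern methods that perform no hyperplane projection near the solution, so they do not cover this algorithm.

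The paper [4] has two theorems: global convergence (Theorem 3.1 there) and superlinear convergence (Theorem 4.1 there). Its proofs, the only ones known to us for this algorithm, use eight lemmas. We need two short lemmas, thanks to the following observations.

* One test on the linearization error shows that the line search terminates, that its steps stay bounded below away from $S$, and that the unit step is eventually accepted.
* The projection of the iterate onto the separating hyperplane is also the projection of the trial point onto a line. Comparing it with one other point of that line replaces the angle estimate of [4]. The error bound can then be applied at the trial point itself.

One statement needs a correction. The trial points $y^k$ may leave $C$, yet the proofs of Lemma 3.2 and Theorem 3.1 in [4] use, for $s\in S$, the inequality

$$\langle F(y^k),y^k-s\rangle\ge 0. \tag{1.3}$$

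Section 5 shows that **the global theorem of [4] is false as printed**. We therefore prove it with (1.3) as an explicit hypothesis. This is no restriction when $C=\mathbb R^n$, or when the inequality in (1.2) holds on all of $\mathbb R^n$, as it does for mappings that are monotone or pseudomonotone on $\mathbb R^n$. The superlinear theorem needs no correction, and Corollary 4.1 proves it under exactly the printed hypotheses.

Several ingredients are borrowed. The distance inequality of Lemma 3.1 and its use with an accumulation point go back to [1]. Bounding the Newton step by comparison with a nearest solution is standard; see [2, 4] and [6, Lemma 2.1]. The residual $F(y)+\mu(y-x)$ used in Section 4 is the error term of the hybrid projection–proximal method [7].

## 2 Preliminaries and algorithm

We write $\Pi_\Omega$ for the Euclidean projection onto a nonempty closed convex set $\Omega$. We use only its standard property

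$$\|\Pi_\Omega(z)-s\|\le\|z-s\|\quad\text{for all } z\in\mathbb R^n,\ s\in\Omega.$$

A matrix $G$ is called positive semidefinite if $\langle Gv,v\rangle\ge0$ for all $v$. Symmetry is not required.

**Algorithm 2.1** (Zheng [4]) Fix $x^0\in C$, $\kappa_0\in[0,1)$, $\lambda,\beta\in(0,1)$, $\gamma_1,\gamma_2>0$, and $a,b\ge0$ not both zero. For $k=0,1,\dots$, proceed as follows.

*Step 1.* Terminate if $F(x^k)=0$. Otherwise put
$$\mu_k=\gamma_1\|F(x^k)\|^{1/2},\qquad \sigma_k=\min\{\kappa_0,\gamma_2\|F(x^k)\|^{1/2}\}.$$
Select a positive semidefinite matrix $G_k$ and a vector $d^k$ with

$$F(x^k)+(G_k+\mu_kI)d^k=r^k,\qquad \|r^k\|\le\sigma_k\mu_k\|d^k\|. \tag{2.1}$$

*Step 2.* Put $y^k=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$-\langle F(x^k+td^k),d^k\rangle\ge\lambda(1-\sigma_k)\mu_k\|d^k\|^2. \tag{2.2}$$

*Step 3.* Put $x^{k+1}=\Pi_{C_k}(z^k)$, where

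$$z^k=x^k-\alpha_kF(y^k),\qquad \alpha_k=\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2},$$

$$C_k=\{x\in C:\ a\langle F(x^k),x-x^k\rangle+b\langle F(y^k),x-y^k\rangle\le0\}.$$

The function defining $C_k$ is the function $h_k$ of [4], rewritten using $t_kd^k=y^k-x^k$.

Positive semidefiniteness and the Cauchy–Schwarz inequality give

$$\mu_k\|v\|\le\|(G_k+\mu_kI)v\|\quad\text{for all } v\in\mathbb R^n. \tag{2.3}$$

Thus (2.1) is solvable, even with $r^k=0$, and every solution satisfies

$$(1-\kappa_0)\mu_k\|d^k\|\le\|F(x^k)\|\le(\|G_k\|+2\mu_k)\|d^k\|. \tag{2.4}$$

In particular, $d^k\neq0$. Define the linearization error
$$R_k(t)=F(x^k+td^k)-F(x^k)-tG_kd^k.$$
The equation in (2.1) then reads

$$F(x^k+td^k)+\mu_kd^k=r^k+R_k(t)-(1-t)G_kd^k. \tag{2.5}$$

**Lemma 2.1** *Let $\eta=(1-\lambda)(1-\kappa_0)$. Every $t\in(0,1]$ with $\|R_k(t)\|\le\eta\mu_k\|d^k\|$ satisfies (2.2).*

*Proof* Take the inner product of (2.5) with $d^k$. Since $(1-t)\langle G_kd^k,d^k\rangle\ge0$ and $\eta\le(1-\lambda)(1-\sigma_k)$,

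$$-\langle F(x^k+td^k),d^k\rangle\ge(1-\sigma_k-\eta)\mu_k\|d^k\|^2\ge\lambda(1-\sigma_k)\mu_k\|d^k\|^2.\qquad\square$$

By continuity, $R_k(t)\to0$ as $t\to0$, so Step 2 terminates. By (2.2), $F(y^k)\ne0$ and $\alpha_k>0$. The definition of $\alpha_k$ gives

$$\langle F(y^k),z^k-y^k\rangle=0. \tag{2.6}$$

## 3 Convergence analysis

We first record the effect of Step 3 and then deduce global convergence.

**Lemma 3.1** *If (1.2) holds and $s\in S$ satisfies (1.3) at iteration $k$, then $s\in C_k$ and*

$$\|x^{k+1}-s\|^2\le\|z^k-s\|^2\le\|x^k-s\|^2-\|x^k-z^k\|^2. \tag{3.1}$$

*Proof* Since $x^k\in C$, conditions (1.2) and (1.3) give $s\in C_k$, and hence the first inequality. By (2.6),
$$\langle x^k-z^k,z^k-s\rangle=\alpha_k\langle F(y^k),y^k-s\rangle\ge0.$$
Expanding $\|(x^k-z^k)+(z^k-s)\|^2$ gives the second. $\square$

**Theorem 3.1** *Let $F$ be continuous and satisfy (1.2), and let $\sup_k\|G_k\|<\infty$. Suppose that every trial point generated satisfies (1.3) for all $s\in S$. Then Algorithm 2.1 is well defined, and it either terminates at a solution or generates a sequence converging to a solution.*

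*Proof* By Lemma 3.1, each $C_k$ is nonempty, so the algorithm is well defined. Suppose that it does not terminate. By (3.1), $\|x^k-s\|$ is nonincreasing for every $s\in S$, the sequence $\{x^k\}$ is bounded, and $\|x^k-z^k\|\to0$.

It suffices to prove $\liminf_k\|F(x^k)\|=0$. Indeed, some accumulation point $s$ then lies in $S$, and the monotonicity of $\|x^k-s\|$ forces $x^k\to s$.

Suppose otherwise. Then $\|F(x^k)\|$ and $\mu_k$ stay between positive constants, and by (2.4) so does $\|d^k\|$. All segments $[x^k,x^k+d^k]$ lie in one compact set, on which $F$ is bounded and uniformly continuous. Since $\{G_k\}$ is bounded, $R_k(t)\to0$ as $t\downarrow0$, uniformly in $k$. By Lemma 2.1, a single power $\beta^m$ satisfies (2.2) for all $k$, so $t_k\ge\beta^m$. Therefore

$$\|x^k-z^k\|=\frac{-t_k\langle F(y^k),d^k\rangle}{\|F(y^k)\|}\ge\frac{\beta^m\lambda(1-\kappa_0)\mu_k\|d^k\|^2}{\|F(y^k)\|}$$

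is bounded away from zero, a contradiction. $\square$

**Remark 3.1** The proof in [4] separates the cases $\limsup_k t_k>0$ and $t_k\to0$, and in the second it passes to the limit in a rejected line search test. Lemma 2.1 makes both steps unnecessary.

## 4 Convergence rate

As in [4, Section 4], we now consider an infinite sequence generated by Algorithm 2.1 with $x^k\to x^*\in S$. Let $N$ be a closed ball of positive radius centered at $x^*$, and let $c_1,c_2>0$. We use the error bound

$$c_1\operatorname{dist}(u,S)\le\|F(u)\|\quad\text{for all } u\in N \tag{4.1}$$

and the linearization condition

$$\|F(u)-F(x^k)-G_k(u-x^k)\|\le c_2\|u-x^k\|^2\quad\text{for all } u\in N. \tag{4.2}$$

For example, (4.2) holds for some $c_2$ and all large $k$ if $G_k=F'(x^k)$ and $F'$ is Lipschitz continuous on $N$.

**Theorem 4.1** *Let $F$ be continuous and satisfy (1.2) and (4.1). Let $\sup_k\|G_k\|<\infty$ and $x^k\to x^*\in S$. Suppose that, for all large $k$, condition (4.2) holds and (1.3) holds for all $s\in S\cap N$. Then $t_k=1$ for all large $k$, and*

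$$\operatorname{dist}(x^{k+1},S)=O\big(\operatorname{dist}(x^k,S)^{3/2}\big).$$

*In particular, $\operatorname{dist}(x^k,S)\to0$ Q-superlinearly.*

*Proof* We omit the index $k$ and measure all quantities in powers of $\mu=\mu_k\to0$. The implied constants do not depend on $k$. By definition, $\|F(x)\|=\mu^2/\gamma_1^2$ and $\sigma=O(\mu)$, and (2.4) gives $d\to0$.

Let $p$ and $q$ be points of $S$ nearest to $x$ and $x+d$, respectively. These four points all tend to $x^*$, so they lie in $N$ for large $k$. Put $e=\|x-p\|$. Conditions (4.1) at $x$ and (4.2) at $p$ give

$$e=O(\mu^2),\qquad\|G(x-p)-F(x)\|\le c_2e^2. \tag{4.3}$$

*The direction.* By (2.1),
$$(G+\mu I)(x+d-p)=r+[G(x-p)-F(x)]+\mu(x-p).$$
Hence (2.3) and (4.3) yield
$$\|d\|-e\le\|x+d-p\|\le\kappa_0\|d\|+c_2e^2/\mu+e.$$
Since $\kappa_0<1$, it follows that $\|d\|=O(\mu^2)$.

*The trial point.* By (4.2), $\|R(1)\|\le c_2\|d\|^2\le\eta\mu\|d\|$ for large $k$. Lemma 2.1 gives $t=1$, so $y=x+d$. By (2.5),

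$$\|F(y)+\mu d\|\le\sigma\mu\|d\|+c_2\|d\|^2=O(\mu^4).$$

Thus $\|F(y)\|=O(\mu^3)$, and (4.1) gives $\|y-q\|=O(\mu^3)$.

*The projection.* By (2.6), $z$ is the point of the line $x+\mathbb RF(y)$ nearest to $y$. The point $x-F(y)/\mu$ lies on the same line, so

$$\|z-y\|\le\|x-F(y)/\mu-y\|=\|F(y)+\mu d\|/\mu=O(\mu^3). \tag{4.4}$$

Lemma 3.1 with $s=q$ now gives
$$\operatorname{dist}(x^{k+1},S)\le\|z-q\|\le\|z-y\|+\|y-q\|=O(\mu^3).$$
Finally, (4.3) shows that $\mu^2=\gamma_1^2\|F(x)\|\le\gamma_1^2(\|G\|e+c_2e^2)=O(e)$. Therefore $\mu^3=O(e^{3/2})$. $\square$

The next statement is Theorem 4.1 of [4], together with the order obtained in its proof. It assumes nothing about the trial points.

**Corollary 4.1** *Let $F$ be continuous and satisfy (1.2) and (4.1). Let $\sup_k\|G_k\|<\infty$ and $x^k\to x^*\in S$. Suppose that, for all large $k$,*

$$\|F(u)-F(w)-G_k(u-w)\|\le c_2\|u-w\|^2\quad\text{for all } u,w\in N. \tag{4.5}$$

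*Then the conclusions of Theorem 4.1 hold.*

*Proof* By (2.4), $d^k\to0$, so $x^k,y^k\in N$ for large $k$. Taking $w=x^k$ gives (4.2). Moreover, (4.5) shows that $F$ has derivative $G_k$ at every interior point of $N$. Hence $F(u)-F(w)=G_k(u-w)$ on $N$. For $s\in S\cap N$, this gives
$$\langle F(y^k),y^k-s\rangle=\langle G_k(y^k-s),y^k-s\rangle\ge0,$$
which is (1.3). $\square$

**Remark 4.1** As this proof shows, condition (4.5) of [4] forces $F$ to be affine near $x^*$. Theorem 4.1 has no such restriction. In particular, the sequence in Theorem 3.1 has the stated rate whenever (4.1) holds near its limit and (4.2) holds for large $k$.

**Remark 4.2** Inequality (4.4) replaces the trigonometric Lemma 4.4 of [4]. The matrix bound on $(G+\mu I)^{-1}G$ quoted there from [2] is not needed, nor is a separate line search analysis for the unit step. Because (4.1) is applied at $y^k$, we also avoid placing $z^k$ in $N$ and estimating $F(z^k)$.

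## 5 A counterexample

The following exact computation shows that (1.3) cannot be dropped from Theorem 3.1, for any admissible $a$ and $b$.

**Example** Let
$$n=1,\qquad C=[-1,1],\qquad F(x)=\sin(\pi x/2).$$
Then $F$ is smooth on $\mathbb R$ and strictly increasing on $C$, we have $S=\{0\}$, and (1.2) holds. Take $x^0=1$, $\gamma_1=1/4$, $G_k=0$ and $r^k=0$, with the other parameters arbitrary. Note that $G_k$ equals the exact derivative $F'(\pm1)$.

We find $\mu_0=1/4$ and $d^0=-4$. Since $F(-3)=1$, test (2.2) at $t=1$ reads $4\ge4\lambda(1-\sigma_0)$, which holds. Therefore $y^0=z^0=-3$, and

$$C_0=\{x\in[-1,1]:\ a(x-1)+b(x+3)\le0\}.$$

The function defining $C_0$ is increasing and equals $2(b-a)$ at $x=-1$.

* If $a<b$, then $C_0=\emptyset$ and $x^1$ is undefined.
* If $a\ge b$, then $-1\in C_0$, so $x^1=-1$. Since $F$ is odd and $C$ is symmetric, the next iteration returns to $1$. Thus $x^k=(-1)^k$ for all $k$.

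All printed hypotheses of [4, Theorem 3.1] hold, but its conclusion fails in both cases. The missing condition is (1.3), since $\langle F(y^0),y^0-0\rangle=-3$.
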